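\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Hb}{\mathcal{H}_b}
\newcommand{\bd}{{\bm{\delta}}}
\newcommand{\hd}{\widehat{\bm{\delta}}}
\newcommand{\td}{\widetilde{\bm{\delta}}}
\newcommand{\bx}{{\bm{x}}}
\newcommand{\bX}{{\bm{X}}}
\newcommand{\bs}{{\bm{s}}}
\newcommand{\Pc}{P_{\mathrm{cor}}}
\newcommand{\Pv}{P_{\mathrm{val}}}
\newcommand{\EOP}{\hfill$\square$\medskip}

\title{Certified Discriminative Feature Localization\\ at the Residual Rate}
\author{Claude}
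\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discriminative feature localization explains a black-box model through the smallest disruption of its inputs that reaches a target generalized partial $R^2$. Dai, Shen, Chen, Li and Pan proved an oracle property for this problem at the rate $\kappa_n^{1/\alpha}$, where $\kappa_n$ is the Rademacher complexity of the localizer class and $\alpha\ge1$ comes from a smoothness assumption. Their disruption budget is selected with the population $R^2$. We give a data-driven procedure that certifies the target in finite samples, and we replace $\kappa_n$ by a \textit{residual complexity}. The new rate is never slower, and for a classifier it is controlled by the misclassified instances alone. With pseudo-dimension $V$ and error rate $\varrho$, the term $\sqrt{V/n}$ becomes $\min\{\varrho,\sqrt{\varrho V/n}\}$. No smoothness is assumed, and the exponent $1/\alpha$ improves to one for almost every target. With finitely many labels, consistency requires no condition on the size of the class. Finally, we prove a matching minimax lower bound, and we show that no estimator confined to the localizer class attains the new rate.
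\end{abstract}

\section{Introduction}

One way to explain a predictive model is to find a small part of each input whose removal damages the prediction. \citet{dai2023} turned this idea into an estimation problem. A \textit{localizer} maps an input to a disruption, a generalized partial $R^2$ records the damage, and an $L_1$ budget records the size of the disruption. The object of interest is the localizer that reaches a target $r^2$ with the smallest budget $\tau^0$.

\subsection{Motivation: accurate learners and large localizer classes}

The theory of \citet{dai2023} has two main statements. By their Theorem 4.1, empirical risk maximization loses $O_p(\max\{\kappa_n,n^{-1/2}\})$ in $R^2$, uniformly over budgets. By their Theorem 4.2, the oracle property, the selected budget is within $O_p(\max\{\kappa_n,n^{-1/2}\}^{1/\alpha})$ of $\tau^0$.

These results have three limitations. (i) Localizers are deep networks, so $\kappa_n$ may be large. The model being explained is usually accurate, with an error rate of $1.4\%$ in their MNIST study, but the bound gains nothing from this. (ii) The budget in the oracle property is the first at which the \textit{population} $R^2$ reaches $r^2$. The test-sample rule used in practice is not analyzed. (iii) Their Assumption A excludes jumps and flat stretches in the best attainable $R^2$, and the flattest point of that curve sets the exponent for every target.

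We address all three. The starting point is that the model can be evaluated at the input being explained. The loss caused by any disruption of that input is therefore known, except for the label.

\subsection{Prior work and our contributions}

Three lines of work are relevant. The first concerns explanations. \citet{fong2017} optimize a mask for each input against the model's own output, and \citet{alkhatib2025} calibrate explanations by conformal prediction so that they preserve that output. Neither considers the smallest budget for a target $R^2$, for which the results of \citet{dai2023} are the best we know. Our validation step follows the learn-then-test principle of \citet{ltt}.

The second uses predicted losses. Adding an estimated correction to an imputed risk is the basis of doubly robust and prediction-powered methods \citep{dudik2011,ppi,schmutz2023,zhu2023}. In semi-supervised problems, their gain comes from a large additional sample. \citet{huang2026} work in such a setting and choose between regression and direct maximization on held-out data. Using the current input before predicting goes back to \citet{vovk2001} and \citet{azoury2001}. Using a guess of the next loss is the principle of optimistic online learning \citep{rakhlin2013,wei2020}, which for finite classes gives bounds in terms of the error of the guess. We combine the corrected risk with such a guess. The resulting bound holds for arbitrary classes and needs no additional sample.

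The third converts leave-one-out bounds into high-probability bounds through a forward and a backward martingale. We take this argument from \citet{adenali2023} and its agnostic versions by \citet{dughmi2025} and \citet{mathiasen2026}. The last paper obtains the optimal first-order bound for binary classification. For the binary zero--one loss and a single budget, a regret of order $\sqrt{\varrho V/n}+V/n$ can be deduced from it. It does not cover real-valued losses, general classes or budget selection.

Our contributions are as follows.
\begin{itemize}
\item Theorems \ref{thm:path} and \ref{thm:oracle} replace $\kappa_n$ by a residual complexity in both results of \citet{dai2023}. The oracle property holds for a data-driven budget, with no smoothness assumption and no logarithmic factor.
\item For almost every target, the excess budget is linear in the statistical error (Corollary \ref{cor:rates}). With finitely many labels, consistency holds even if $\kappa_n$ does not tend to zero (Corollary \ref{cor:universal}).
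\item Theorem \ref{thm:minimax} shows that the excess budget is minimax optimal up to an absolute constant, jointly in the sample size, the dimension, the error rate and the target. It also shows that no sharper analysis of empirical risk maximization could give our bounds.
\end{itemize}

\section{Residual complexity for discriminative localization}
\label{sec:setting}

\subsection{Setting}

We observe $n\ge4$ independent copies of $(\bX,Y)\sim P$, where $\bX\in[0,1]^p$. The learner $d$ is fixed, or trained on other data. A localizer is a measurable map $\bd:[0,1]^p\to[-1,1]^p$. For a loss $L$, write
\[
f_\bd(\bx,y)=L\big(d(\bx-\bd(\bx)),y\big),\qquad
\bar f_\bd(\bx)=\int f_\bd(\bx,y)\,P(dy\mid\bx),\qquad
\ell(\bd)=\E f_\bd(\bX,Y).
\]
Let $\ell_0=\ell(\bm 0)>0$. The generalized partial $R^2$ and the budget of $\bd$ are
\[
R^2(d,\bd)=1-\frac{\ell_0}{\ell(\bd)},\qquad J(\bd)=\sup_{\bx}\|\bd(\bx)\|_1 .
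\]
Let $\Hb$ be a class of localizers containing $\bm0$. As in \citet{dai2023}, $0\le f_\bd\le U$ for $\bd\in\Hb$. Rescaling the loss does not change $R^2$, so we take $U=1$. Let $\bd^0_\tau$ maximize $\ell$ over $\{\bd\in\Hb:J(\bd)\le\tau\}$, let $r^2_{\max}=\max_{\bd\in\Hb}R^2(d,\bd)$, and define the oracle budget
\[
\tau^0(r^2)=\min\{J(\bd):\bd\in\Hb,\ R^2(d,\bd)\ge r^2\},\qquad 0\le r^2\le r^2_{\max}.
\]
We adopt the usual conventions that feasible optimization problems over $\Hb$ attain their optima, and that suprema and selected solutions are measurable. The letters $C$ and $K$ denote absolute constants, and $C$ may change from line to line.

\subsection{Residual complexity}

A \textit{proxy} is a known function $m$ such that $m_\bd(\bx):=m(\bx,\bd(\bx))\in[0,1]$ for $\bd\in\Hb$. It is a guess of the loss that does not use the label, and it may be fitted on independent data. A \textit{criterion} is a pair $(m,c)$ with $c\in\{0,1\}$. The proxy will be corrected with labelled data if $c=1$ and used without correction if $c=0$. We call $(0,1)$ the \textit{plain} criterion. Throughout, $\mathcal M$ is a set of $M$ criteria that includes the plain one.

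\begin{definition}[Residual complexity]
With independent Rademacher signs $\eta_i$, let
\begin{gather*}
\kappa_n(m)=\E\sup_{\bd\in\Hb}\Big|\frac1n\sum_{i=1}^n\eta_i\big(f_\bd(\bX_i,Y_i)-m_\bd(\bX_i)\big)\Big|,\\
\sigma^2(m)=\sup_{\bd\in\Hb}\E(f_\bd-m_\bd)^2,\qquad
B(m)=\E\sup_{\bd\in\Hb}\big|\bar f_\bd(\bX)-m_\bd(\bX)\big| .
\end{gather*}
For $t\ge0$, put $\Delta_n(t;m,1)=\kappa_n(m)+\sigma(m)\sqrt{t/n}$ and $\Delta_n(t;m,0)=B(m)$. The residual complexity is
\[
\Delta_n(t)=\min_{(m,c)\in\mathcal M}\Delta_n(t;m,c).
\]
\end{definition}

The complexity of \citet{dai2023} is $\kappa_n=\kappa_n(0)$.\footnote{Their definition is printed with the absolute value inside the sum. We use the standard definition, which is the one that arises in their symmetrization step.} Hence $\Delta_n(t)\le\kappa_n+\sqrt{t/n}$ always. When $d$ predicts a label $\widehat y(\bx)$, a natural choice is the \textit{pseudo-label proxy} $m_\bd(\bx)=f_\bd(\bx,\widehat y(\bx))$.

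\begin{lemma}[Only the errors count]
\label{lem:pseudo}
Let $m$ be the pseudo-label proxy and $\varrho=\Prob(Y\ne\widehat y(\bX))$. Then $\sigma^2(m)\le\varrho$ and $B(m)\le\varrho$. Moreover:
\begin{itemize}
\item[(a)] Let $\psi\ge0$ be concave, and suppose that $\E\sup_{\bd\in\Hb}|\sum_{i\le k}\eta_if_\bd(\bx_i,y_i)|\le\psi(k)$ for every $k$ and all points $(\bx_i,y_i)$. Then $\kappa_n(m)\le2\psi(n\varrho)/n$.
\item[(b)] If the misclassified pairs $(\bX,Y)$ take at most $s$ values, then $\kappa_n(m)\le\sqrt{s\varrho/n}$ for every $\Hb$.
\end{itemize}
\end{lemma}

For example, suppose that $\{f_\bd:\bd\in\Hb\}$ has pseudo-dimension at most $V\ge1$. Then $\psi(k)=C\sqrt{Vk}$ is admissible \citep[Theorem 2.6.7 and Corollary 2.2.8]{vdvw}. If $\mathcal M$ contains $(m,0)$ and $(m,1)$, we obtain
\begin{equation}
\label{eqn:vc}
\Delta_n(t)\le C\min\Big\{\varrho,\sqrt{\varrho(V+t)/n}\Big\}.
\end{equation}

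\section{Methods}

Let $N=\lfloor n/4\rfloor$. Split the data into a correction sample of size $N$, a validation sample of size $N$, and a pool $\bX_1,\dots,\bX_{2N}$ whose labels are not used. Write $\Pc$ and $\Pv$ for averages over the first two samples, and $P_k$ for the average over $\bX_1,\dots,\bX_k$.

\subsection{A query-augmented localizer}

Fix a criterion $(m,c)$, a level $v\ge0$ and an index $k\in\{N+1,\dots,2N\}$. To explain an input $\bx$, append it to the first $k-1$ points of the pool and form
\begin{equation}
\label{eqn:Q}
Q_k(\bd;\bx)=\frac1k\Big(\sum_{i<k}m_\bd(\bX_i)+m_\bd(\bx)\Big)+c\,\Pc(f_\bd-m_\bd).
\end{equation}
Then find the cheapest localizer that reaches level $v$, and evaluate it at the same input:
\begin{equation}
\label{eqn:candidate}
\bm h_{v,k,\bx}\in\argmin\{J(\bd):\bd\in\Hb,\ Q_k(\bd;\bx)\ge v\},\qquad
\td_{v,k}(\bx)=\bm h_{v,k,\bx}(\bx).
\end{equation}
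Ties are broken by a rule that depends only on the feasible set, and $\bm h_{v,k,\bx}=\bm0$ if this set is empty. We call $\td_{v,k}$ a \textit{candidate}. Its \textit{price} $T_{v,k}$ is the value of the same program with the term $m_\bd(\bx)$ deleted from \eqref{eqn:Q}, and is $\infty$ if that program is infeasible. Since $m_\bd\ge0$, we have $J(\td_{v,k})\le T_{v,k}$.

A plain candidate belongs to $\Hb$. Other candidates need not, although each of their outputs is produced by a member of $\Hb$. Constraints on individual explanations, such as the masking form $\bx\odot\bm\pi$, are thus preserved.

Appending $\bx$ makes a new input exchangeable with the pool. The program may overfit the proxy, but it then overfits the new input to the same extent, so the apparent gain is realized. Only the residual $f_\bd-m_\bd$ has to be estimated uniformly.

\subsection{Selection by validation}

\noindent\textbf{A prescribed budget.} Form the candidates for all criteria, all $k$, and all $v\in\{1/N,2/N,\dots,1\}$. Add $\bm0$ as a plain candidate of price zero. The score of a plain candidate $\td$ is $\Pv f_{\td}$. The score of any other candidate is $\Pv f_{\td}-3\sqrt{(\log N)/N}$. Let $\hd_\tau$ be a candidate with the highest score among those of price at most $\tau$.

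\medskip
\noindent\textbf{A prescribed target.} Fix $r^2\in(0,1)$ and a confidence parameter $t\ge1$. Put
\[
\gamma=1-r^2,\qquad u=\sqrt{t/N},\qquad w=\frac{\sqrt{\Pc f_{\bm0}}+u}{\sqrt\gamma},\qquad v_j=(w+ju)^2\quad(j\ge1).
\]
Here $w^2$ is an upper confidence bound for the required risk $\ell_0/\gamma$. Assign the ranks $q_k\in\{1,\dots,N\}$ to the indices $k$ by an independent uniform permutation. For each criterion, the candidate $\td_{v_j,k}$ \textit{passes} if its price is finite and
\begin{equation}
\label{eqn:test}
\sqrt{\Pv f_{\td_{v_j,k}}}\ \ge\ w+\sqrt{\frac{t+2\log(jq_k)}{N}} .
\end{equation}
Only finitely many levels matter, because $Q_k\le2$. The procedure returns a passing candidate $\hd$ of lowest price, and abstains if none passes. Neither rule requires knowledge of $\Delta_n$, $\ell_0$ or any smoothness parameter.

\section{Theoretical guarantee}

We first bound the regret simultaneously over all budgets.

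\begin{theorem}[Uniform regret]
\label{thm:path}
For every $t\ge1$, with probability at least $1-(3M+9)e^{-t}$,
\[
\sup_{0<\tau\le p}\big\{\ell(\bd^0_\tau)-\ell(\hd_\tau)\big\}\le
\xi_n:=K\bigg(\min\Big\{\kappa_n,\ \Delta_n(0)+\sqrt{\frac{\log n}{n}}\Big\}+\sqrt{\frac tn}\bigg).
\]
If $\xi_n\le\ell_0/2$, then on the same event, for all $\tau\in(0,p]$,
\[
R^2(d,\bd^0_\tau)-R^2(d,\hd_\tau)\le2\big(1-R^2(d,\bd^0_\tau)\big)^2\,\xi_n/\ell_0 .
\]
\end{theorem}

The first term of the minimum gives the rate in Theorem 4.1 of \citet{dai2023}, where the dependence on $\ell_0$ is absorbed in the constants. The second term is the improvement. Our main result concerns a prescribed target.

\begin{theorem}[Certified oracle property]
\label{thm:oracle}
Fix $r^2\in(0,1)$ and $t\ge1$, and let
\[
\varepsilon_n=K\bigg(\frac{(1-r^2)^2}{\ell_0}\,\Delta_n(t)+(1-r^2)\sqrt{\frac{t}{n\ell_0}}\bigg).
\]
With probability at least $1-(3M+9)e^{-t}$, both of the following hold.
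\begin{itemize}
\item[(i)] If the procedure does not abstain, then $R^2(d,\hd)\ge r^2$.
\item[(ii)] If $r^2+\varepsilon_n\le r^2_{\max}$, then it does not abstain, and $J(\hd)\le\tau^0(r^2+\varepsilon_n)$.
\end{itemize}
\end{theorem}

To compare rates, recall the condition used by \citet{dai2023}.

\medskip
\noindent\textbf{Assumption A.} The map $\tau\mapsto R^2(d,\bd^0_\tau)$ is continuous. For some $c_0,\alpha,\omega_0>0$ and every $\omega\le\omega_0$, any two budgets at which its values differ by at most $c_0\omega^\alpha$ are at most $\omega$ apart.

\begin{corollary}[Excess budget]
\label{cor:rates}
Suppose that $r^2+\varepsilon_n\le r^2_{\max}$. On the event of Theorem \ref{thm:oracle}, the following hold.
\begin{itemize}
\item[(a)] Under Assumption A, if $\varepsilon_n\le c_0\omega_0^\alpha$, then $J(\hd)-\tau^0(r^2)\le(\varepsilon_n/c_0)^{1/\alpha}$.
\item[(b)] Without Assumption A, for Lebesgue-almost every $r^2$, we have $J(\hd)-\tau^0(r^2)\le A\varepsilon_n$. The constant $A<\infty$ depends only on $r^2$, $P$, $d$, $L$ and $\Hb$.
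\item[(c)] If $\mathcal M$ contains only the plain criterion, then $\hd\in\Hb$, and (a) and (b) hold for $|J(\hd)-\tau^0(r^2)|$.
\end{itemize}
\end{corollary}

Parts (a) and (c) give the two-sided rate in Theorem 4.2 of \citet{dai2023}, now for a data-driven budget. With further criteria the bound is one-sided, because $\hd$ can reach the target with a smaller budget than every member of $\Hb$.

A fitted proxy removes the need for $\kappa_n\to0$. Suppose that $Y$ takes finitely many values. On a separate sample of size $n$, let $\widehat P(y\mid\bx)$ be the histogram estimate of $P(y\mid\bx)$ on cubes of side $n^{-1/(p+2)}$, set to zero on empty cubes. Define $\widehat m_\bd(\bx)=\sum_y\widehat P(y\mid\bx)f_\bd(\bx,y)$.

\begin{corollary}[Universal consistency]
\label{cor:universal}
Let $P$ and $\Hb$ be arbitrary, with finitely many labels. Let $(\widehat m,0)\in\mathcal M$, keep $M$ fixed, and take $t=\log n$. Then $\sup_\tau(R^2(d,\bd^0_\tau)-R^2(d,\hd_\tau))_+\to0$ in probability. For all but countably many $r^2\in(0,r^2_{\max})$ and every $\omega>0$,
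\[
\Prob\big(R^2(d,\hd)\ge r^2\ \text{and}\ J(\hd)\le\tau^0(r^2)+\omega\big)\longrightarrow1 .
\]
\end{corollary}

\section{A minimax benchmark}
\label{sec:minimax}

We now show that Theorem \ref{thm:oracle} cannot be improved in general, even under polynomial growth of the kind in Assumption A. Fix $\alpha\ge1$, an integer $V\ge1$, a target with $\gamma=1-r^2\in(0,1/4]$, and $\varrho\in[1/n,\gamma/4]$. Put $\lambda=\varrho/\gamma$.

Take $p=2$, $Y\in\{0,1\}$, the zero--one loss, and $d(\bx)=\I(x_1\le0)$. Choose distinct numbers $z_0$ and $z_{i,+},z_{i,-}$, $1\le i\le V$, in $(0,1]$. Let $\Hb$ consist of the localizers
\[
\bd_{\tau,\bs}(\bx)=\big(\tau\,\I(x_2\in\{z_0,z_{1,s_1},\dots,z_{V,s_V}\}),\,0\big),\qquad
\tau\in[0,1],\quad\bs\in\{+,-\}^V .
\]
Its loss class has pseudo-dimension at most $V+1$. Let $\mathcal P$ be the set of laws that satisfy the conventions of Section \ref{sec:setting} and the following three conditions:
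\begin{itemize}
\item the error rate $\ell_0$ lies in $[\varrho/2,\varrho]$;
\item $r^2_{\max}\ge r^2+\gamma/8$;
\item on the range $[0,1]$ of available budgets, $R^2(d,\bd^0_\tau)$ is continuous and increases by at least $\gamma\omega^\alpha/8$ over every interval of length $\omega$.
\end{itemize}
A procedure \textit{succeeds with tolerance $\omega$} if it returns a localizer with $R^2\ge r^2$ and $J<\tau^0(r^2)+\omega$. Define
\[
\theta_n=\min\Big\{1,\sqrt{\frac{V}{n\varrho}}\Big\},\qquad
\theta_n'=\min\Big\{1,\sqrt{\frac{V}{n\lambda}}\Big\},\qquad
\omega_n=\Big(\gamma\theta_n+\frac1{\sqrt{n\varrho}}\Big)^{1/\alpha}.
\]
We run our procedure with $t=6$, using the plain criterion and the two pseudo-label criteria.

\begin{theorem}[Optimality]
\label{thm:minimax}
\leavevmode
\begin{itemize}
\item[(i)] If $\omega_n^\alpha\le1/K$, then for every $P\in\mathcal P$ our procedure succeeds with tolerance $K\omega_n$ with probability at least $0.95$.
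\item[(ii)] For every procedure there is $P\in\mathcal P$ under which it fails with tolerance $\omega_n/128$ with probability at least $1/4$. For every estimator $\td$ with $J(\td)\le1/2$, there is $P\in\mathcal P$ under which $\ell(\bd^0_{1/2})-\ell(\td)\ge\varrho\theta_n/32$ with probability at least $1/4$.
\item[(iii)] There is a subfamily $\mathcal P'\subset\mathcal P$ with two properties. For procedures and estimators with values in $\Hb$, the statements in (ii) hold over $\mathcal P'$ with tolerance $(\theta_n')^{1/\alpha}/256$ and regret $\lambda\theta_n'/128$. If $n\varrho\ge K^2$, then for every $P\in\mathcal P'$ our procedure succeeds with tolerance $K(n\varrho)^{-1/(2\alpha)}$ with probability at least $0.95$.
\end{itemize}
\end{theorem}

Thus $\omega_n$ is the minimax excess budget. Its first term is the cost of learning where to disrupt, and its second is the cost of certifying the target. By \eqref{eqn:vc} and part (ii), Theorem \ref{thm:path} is optimal up to the additive term $\sqrt{(\log n)/n}$.

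Part (iii) applies to empirical risk maximization with any data-driven budget. If $r^2$ and $\varrho$ are fixed and $V\ge n$, no procedure with values in $\Hb$ is uniformly consistent over $\mathcal P'$, whereas ours has excess budget $O(n^{-1/(2\alpha)})$.

\section{Discussion}

The statistical cost of localization is governed by the part of the loss that cannot be predicted from the input. For an accurate learner this part is small, even when the localizer class is large. Theorem \ref{thm:minimax}(iii) shows that an estimator must in general leave the class to benefit from this.

The drawback is computation, since \eqref{eqn:candidate} is solved again for each input. We have not studied the procedure numerically. Like \citet{dai2023}, we need global optima to bound the regret and the budget. The certificate in Theorem \ref{thm:oracle}(i) does not need them, and holds for any candidates built without the validation sample. The fast rates at a fixed budget in Appendix C of \citet{dai2023} rest on an additional Bernstein condition and are not implied by our bounds. We do not know whether the logarithm in Theorem \ref{thm:path} is necessary.

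\appendix
\section{Auxiliary results}

Throughout the appendices, $t\ge1$ and $u=\sqrt{t/N}$. We have $n\le7N$. Since $n\kappa_n(m)$ is nondecreasing in $n$ by Jensen's inequality, $\kappa_N(m)\le7\kappa_n(m)$.

\begin{lemma}
\label{lem:conc}
Let $P_k$ be the empirical measure of the first $k$ terms of an i.i.d.\ sequence with law $P$.
\begin{itemize}
\item[(a)] If $0\le g\le1$, each of the following has probability at least $1-e^{-t}$:
\[
\max_{N\le k\le2N}\sqrt{P_kg}\le\sqrt{Pg}+u,\qquad
\min_{N\le k\le2N}\sqrt{P_kg}\ge\sqrt{Pg}-u .
\]
Together they imply $|P_Ng-Pg|\le2u$.
\item[(b)] Let $\mathcal G$ be a class with $|g|\le1$, $Pg^2\le\sigma^2$, and Rademacher complexity $\kappa$ at sample size $N$. With probability at least $1-e^{-t}$,
\[
\max_{N\le k\le2N}\ \sup_{g\in\mathcal G}|P_kg-Pg|\le C(\kappa+\sigma u+u^2).
\]
\end{itemize}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:conc}.}
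The sequence $P_kg$ is a reverse martingale, and $\sup_g|P_kg-Pg|$ is a reverse submartingale. By Doob's inequality, a Chernoff bound at $k=N$ therefore also holds for the extremum over $N\le k\le 2N$.

For (a), the Chernoff bound at a threshold $a$ is $\exp(-N\,\mathrm{kl}(a,Pg))$, where $\mathrm{kl}$ is the Bernoulli relative entropy \citep[Theorem 1]{hoeffding1963}. Relative entropy dominates squared Hellinger distance, so $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$. This gives the two inequalities. The last claim follows from $|a-b|\le2|\sqrt a-\sqrt b|$ on $[0,1]$.

For (b), let $S=(N/2)\sup_g|P_Ng-Pg|$. The inequality of \citet{bousquet2002} states that
\[
\log\E e^{s(S-\E S)}\le(N\sigma^2/4+2\E S)(e^s-1-s),\qquad s\ge0 .
\]
The corresponding Chernoff bound is at most $e^{-t}$ at the threshold $\E S+\sqrt{2t(N\sigma^2/4+2\E S)}+t/3$. Finally, $\E S\le N\kappa$ by symmetrization. \EOP

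The next lemma is the main step. Its bound does not involve the complexity of $\{m_\bd\}$ or of $\{f_\bd\}$ separately.

\begin{lemma}
\label{lem:key}
Fix a criterion $(m,c)$ and a nonrandom $\bd^*\in\Hb$. Let $v\ge0$ be a function of the correction sample. Put $D=C(\Delta_n(t;m,c)+u^2)$ with $C$ large enough. With probability at least $1-5e^{-t}$, the following implication holds: if
\begin{equation}
\label{eqn:afford}
\sqrt{\ell(\bd^*)}\ge u+\sqrt{v+D+u^2},
\end{equation}
then $T_{v,k}\le J(\bd^*)$ for all $N<k\le2N$, and
\begin{equation}
\label{eqn:average}
\Big(\frac1N\sum_{k=N+1}^{2N}\ell(\td_{v,k})\Big)^{1/2}\ge\sqrt{(v-D)_+}-\sqrt2\,u .
\end{equation}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:key}.}
\textit{Step 1: the criterion tracks the risk on the pool.} We claim that, outside an event of probability $2e^{-t}$,
\begin{equation}
\label{eqn:track}
\max_{N<k\le2N}\ \sup_{\bd\in\Hb}\big|Q_k(\bd;\bX_k)-P_k\bar f_\bd\big|\le D .
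\end{equation}
If $c=1$, then
\[
Q_k(\bd;\bX_k)-P_k\bar f_\bd=(\Pc-P)(f_\bd-m_\bd)-(P_k-P)(\bar f_\bd-m_\bd).
\]
By Jensen's inequality, the Rademacher complexity and the second moments of $\{\bar f_\bd-m_\bd\}$ are at most those of $\{f_\bd-m_\bd\}$. Two applications of Lemma \ref{lem:conc}(b) give \eqref{eqn:track}. If $c=0$, the difference is at most $P_k\sup_\bd|\bar f_\bd-m_\bd|$ in absolute value. Lemma \ref{lem:conc}(a) bounds this by $2B(m)+2u^2$ for all $k$.

\textit{Step 2: the price.} Outside a further event of probability $e^{-t}$, we have $(P_k\bar f_{\bd^*})^{1/2}\ge\ell(\bd^*)^{1/2}-u$ for all $k$. Then \eqref{eqn:afford} and \eqref{eqn:track} give $Q_k(\bd^*;\bX_k)\ge v+u^2$. Deleting the query term lowers $Q_k$ by at most $1/k\le u^2$. Hence $T_{v,k}\le J(\bd^*)$.

Write $\bm h_k=\bm h_{v,k,\bX_k}$, $\beta_k=P_k\bar f_{\bm h_k}$ and $b=(v-D)_+$. On the same events and under \eqref{eqn:afford}, the program defining $\bm h_k$ is feasible, so \eqref{eqn:track} gives
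\begin{equation}
\label{eqn:beta}
\beta_k\ge b,\qquad N<k\le2N .
\end{equation}

\textit{Step 3: from the pool to the population.} Condition on the correction sample only, so that $v$ and $b$ are fixed. Inequality \eqref{eqn:average} is trivial unless $b>2u^2$. In that case, let $\vartheta=\sqrt{2u^2/b}\in(0,1)$ and define $s>0$ by $1-e^{-s}=\vartheta$. Put $W_k=\bar f_{\bm h_k}(\bX_k)\in[0,1]$.

The value $\bar f_\bd(\bx)$ depends on $\bd$ only through $\bd(\bx)$. Therefore
\[
\E(W_k\mid\bX_1,\dots,\bX_{k-1})=\ell(\td_{v,k}).
\]
Next, let $\mathcal G_k$ be the $\sigma$-field generated by $P_k$ and $\bX_{k+1},\dots,\bX_{2N}$. Then $\mathcal G_k\subset\mathcal G_{k-1}$. The feasible set defining $\bm h_k$ depends on the pool only through $P_k$. Thus $\bm h_k$ is $\mathcal G_k$-measurable, $W_k$ is $\mathcal G_{k-1}$-measurable, and exchangeability gives
\[
\E(W_k\mid\mathcal G_k)=\beta_k .
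\]

For $W\in[0,1]$ and real $a$, convexity gives $\E e^{aW}\le\exp((e^a-1)\E W)$. Apply this conditionally, with $a=s$ in increasing order of $k$ and with $a=-s$ in decreasing order. By Markov's inequality, outside an event of probability $2e^{-t}$,
\[
\vartheta\sum_k\beta_k-t\ \le\ s\sum_kW_k\ \le\ \frac{\vartheta}{1-\vartheta}\sum_k\ell(\td_{v,k})+t .
\]
When \eqref{eqn:beta} also holds, we conclude that
\[
\frac1N\sum_k\ell(\td_{v,k})\ge(1-\vartheta)\Big(b-\frac{2u^2}{\vartheta}\Big)=b(1-\vartheta)^2=(\sqrt b-\sqrt2\,u)^2 .
\]
The three steps exclude total probability at most $5e^{-t}$. \EOP

\section{Technical proofs}

\noindent\textbf{Proof of Lemma \ref{lem:pseudo}.}
The first two bounds follow from $|f_\bd(\bx,y)-m_\bd(\bx)|\le\I(y\ne\widehat y(\bx))$. For (a), condition on the sample and let $I$ be the set of misclassified indices. Only these indices contribute to the Rademacher sum. Apply the hypothesis to $(\bX_i,Y_i)_{i\in I}$ and to $(\bX_i,\widehat y(\bX_i))_{i\in I}$. This gives $n\kappa_n(m)\le2\E\psi(|I|)\le2\psi(n\varrho)$.

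For (b), group the terms by the value of $(\bX_i,Y_i)$. If the misclassified values have probabilities $p_1,\dots,p_s$, then $n\kappa_n(m)\le\sum_j\sqrt{np_j}\le\sqrt{ns\varrho}$. \EOP

\noindent\textbf{Proof of Theorem \ref{thm:path}.}
We may assume $t\le N$, since the regret is at most one. Put $b_N=3\sqrt{(\log N)/N}$ and $a=C(\kappa_n+u)$, with $C\ge2$ large enough.

\textit{Step 1: scores.} By Lemma \ref{lem:conc}(b), outside probability $2e^{-t}$, both $\Pc f_\bd$ and $\Pv f_\bd$ are within $a$ of $\ell(\bd)$ for all $\bd\in\Hb$. There are at most $MN^2+1$ candidates, and they are independent of the validation sample. Apply Lemma \ref{lem:conc}(a) to each with $t+2\log N$ in place of $t$. Outside probability $(2M+2)e^{-t}$, every candidate satisfies $|\Pv f_{\td}-\ell(\td)|\le2u+b_N$. Its score $S(\td)$ then satisfies
\begin{equation}
\label{eqn:score}
\ell(\td)-2u-2b_N\le S(\td)\le\ell(\td)+\min\{a,\,2u+b_N\}.
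\end{equation}
A plain candidate also satisfies $S(\td)\ge\ell(\td)-a$.

\textit{Step 2: the plain criterion.} Given $\tau$, let $j=\lfloor N(\ell(\bd^0_\tau)-a)\rfloor$. If $j\ge1$, then $\bd^0_\tau$ is feasible at level $j/N$. The plain candidate at this level thus has price at most $\tau$ and risk at least $\ell(\bd^0_\tau)-2a-1/N$. If $j<1$, the candidate $\bm0$ has these properties. By Step 1,
\begin{equation}
\label{eqn:first}
\ell(\bd^0_\tau)-\ell(\hd_\tau)\le4a+1/N .
\end{equation}

\textit{Step 3: the best criterion.} Take a criterion attaining $\Delta_n(0)$. Put $t'=t+\log N$, $u'=\sqrt{t'/N}\le\sqrt2$ and $\zeta=C(\Delta_n(0)+u')$. Since $\sigma(m)\le1$, we have $\Delta_n(t';m,c)\le\Delta_n(0)+u'$. Consider Lemma \ref{lem:key} with parameter $t'$ and a level $v\le1$. If the constant in $\zeta$ is large enough, then $\ell(\bd^*)\ge v+\zeta$ implies \eqref{eqn:afford}, and \eqref{eqn:average} implies $\max_k\ell(\td_{v,k})\ge v-\zeta$.

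For each $1\le j\le N$ such that $\{\bd\in\Hb:\ell(\bd)\ge j/N+\zeta\}$ is nonempty, let $\bd_j^*$ minimize $J$ over this set. Apply Lemma \ref{lem:key} to each pair $(j/N,\bd_j^*)$. The total failure probability is at most $5Ne^{-t'}=5e^{-t}$.

Given $\tau$, let $j=\lfloor N(\ell(\bd^0_\tau)-\zeta)\rfloor$. If $j\ge1$, then $J(\bd_j^*)\le\tau$. Some candidate of price at most $\tau$ therefore has risk at least $\ell(\bd^0_\tau)-2\zeta-1/N$. If $j<1$, the candidate $\bm0$ does. By \eqref{eqn:score},
\begin{equation}
\label{eqn:second}
\ell(\bd^0_\tau)-\ell(\hd_\tau)\le2\zeta+1/N+4u+3b_N .
\end{equation}

The events used do not depend on $\tau$, and they exclude probability at most $(2M+9)e^{-t}$. The smaller of \eqref{eqn:first} and \eqref{eqn:second} gives the first assertion. For the second, write $\ell^*=\ell(\bd^0_\tau)\ge\ell_0$. The regret in $R^2$ is at most
\[
\frac{\ell_0}{\ell^*-\xi_n}-\frac{\ell_0}{\ell^*}\le\frac{2\ell_0\xi_n}{(\ell^*)^2}
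=\frac{2(1-R^2(d,\bd^0_\tau))^2\xi_n}{\ell_0}.
\]
\EOP

\noindent\textbf{Proof of Theorem \ref{thm:oracle}.}
\textit{Step 1: the certificate.} By Lemma \ref{lem:conc}(a), outside probability $2e^{-t}$,
\begin{equation}
\label{eqn:w}
\sqrt{\ell_0/\gamma}\le w\le(\sqrt{\ell_0}+2u)/\sqrt\gamma .
\end{equation}
Condition on everything except the validation sample. By the same lemma, a candidate with $\ell(\td_{v_j,k})<w^2$ passes with probability at most $e^{-t}(jq_k)^{-2}$. The sum over criteria, $j$ and $k$ is at most $M(\pi^2/6)^2e^{-t}\le3Me^{-t}$. Outside these events, every passing candidate has risk at least $\ell_0/\gamma$. This proves (i).

\textit{Step 2: an affordable level.} Assume $r^2+\varepsilon_n\le r^2_{\max}$, and let $\bd^*$ attain $\tau^0(r^2+\varepsilon_n)$. Take a criterion attaining $\Delta_n(t)$, with $D$ as in Lemma \ref{lem:key}. Let $j$ be the smallest integer $j\ge16$ with $wju+\frac34j^2u^2\ge D$. It depends only on the correction sample, and
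\begin{equation}
\label{eqn:level}
(w+ju/2)^2+D\ \le\ v_j\ \le\ (w+16u)^2+3D .
\end{equation}
The left inequality restates the condition on $j$. The right one is clear if $j=16$. If $j\ge17$, then $j\le\frac{17}{16}(j-1)$, and minimality gives
\[
v_j-w^2=2wju+j^2u^2\le3\big(w(j-1)u+\tfrac34(j-1)^2u^2\big)<3D .
\]

We now verify \eqref{eqn:afford} at $v=v_j$. By \eqref{eqn:level}, $v_j+D+u^2\le(w+17u)^2+4D$. Using $4u\sqrt D\le4u^2+D$ and then \eqref{eqn:w}, we get
\begin{align}
\big(u+\sqrt{v_j+D+u^2}\big)^2&\le(w+18u)^2+4u\sqrt D+4D\le(w+19u)^2+5D\nonumber\\
&\le\frac{\ell_0}{\gamma}+\frac{42u\sqrt{\ell_0}+441u^2}{\gamma}+5D .\label{eqn:need}
\end{align}
On the other hand, $\varepsilon_n<\gamma$ because $r^2_{\max}<1$. Hence
\begin{equation}
\label{eqn:have}
\ell(\bd^*)\ge\frac{\ell_0}{\gamma-\varepsilon_n}\ge\frac{\ell_0}\gamma+\frac{\ell_0\varepsilon_n}{\gamma^2}
=\frac{\ell_0}\gamma+K\Big(\Delta_n(t)+\frac1\gamma\sqrt{\frac{\ell_0t}n}\Big).
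\end{equation}
For $K\ge1$, the inequality $\varepsilon_n<\gamma$ also gives $t/n\le\ell_0$. Both $u^2$ and $u\sqrt{\ell_0}$ are therefore at most $7\sqrt{\ell_0t/n}$. For a large enough absolute $K$, the right side of \eqref{eqn:have} exceeds that of \eqref{eqn:need}.

Lemma \ref{lem:key} and \eqref{eqn:level} now show that, outside a further event of probability $5e^{-t}$, every $\td_{v_j,k}$ has price at most $J(\bd^*)$, and
\begin{equation}
\label{eqn:rms}
\Big(\frac1N\sum_k\ell(\td_{v_j,k})\Big)^{1/2}\ge a+2u,\qquad a:=w+(j/2-4)u .
\end{equation}
It remains to show that one of these $N$ candidates passes.

\textit{Step 3: many good indices, or a few very good ones.} Let $y_k=(\ell(\td_{v_j,k})^{1/2}-a)_+/u$. By \eqref{eqn:rms} and Minkowski's inequality, $N^{-1}\sum_ky_k^2\ge4$. Let $F_i$ be the fraction of indices with $y_k\ge i$. Since $y^2\le\sum_{i=0}^{\lfloor y\rfloor}(2i+1)$ for $y\ge0$,
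\[
4\le\sum_{i\ge0}(2i+1)F_i,\qquad\text{whereas}\qquad
\sum_{i\ge0}(2i+1)e^{-i}=\frac{1+e^{-1}}{(1-e^{-1})^2}<4 .
\]
As $F_0=1$, some integer $i\ge1$ has $F_i\ge e^{-i}$. Fix the smallest such $i$, and let $k$ have the lowest rank among the indices with $y_k\ge i$. The ranks are independent of the data. Thus $q_k\le\lceil e^it\rceil\le2e^it$, except with probability $(1-e^{-i})^{e^it}\le e^{-t}$.

\textit{Step 4: this candidate passes.} It was chosen without the validation sample. By Lemma \ref{lem:conc}(a), outside probability $e^{-t}$, the left side of \eqref{eqn:test} is at least $a+(i-1)u=w+zu$, where $z=j/2+i-5\ge4$. Since $t\ge1$ and $\log(2t)\le t$, the right side is at most $w+u\sqrt{3+2\log j+2i}$. For $j\ge16$ and $i\ge1$,
\[
z^2\ge4z=2j+4i-20\ge3+2\log j+2i .
\]
So the candidate passes, and $J(\hd)\le J(\bd^*)=\tau^0(r^2+\varepsilon_n)$. The excluded probability is at most $(2+3M+5+1+1)e^{-t}$. \EOP

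\noindent\textbf{Proof of Corollary \ref{cor:rates}.}
At every budget strictly between $\tau^0(r^2)$ and $\tau^0(r^2+\varepsilon_n)$, the value $R^2(d,\bd^0_\tau)$ lies in $[r^2,r^2+\varepsilon_n)$. Under Assumption A, any two such budgets differ by at most $(\varepsilon_n/c_0)^{1/\alpha}$. This proves (a).

The function $\tau^0(\cdot)$ is nondecreasing and bounded by $p$. By Lebesgue's theorem it has a finite derivative almost everywhere. At such a point its difference quotients are bounded, which proves (b).

In (c), every candidate belongs to $\Hb$, so $R^2(d,\hd)\ge r^2$ implies $J(\hd)\ge\tau^0(r^2)$. \EOP

\noindent\textbf{Proof of Corollary \ref{cor:universal}.}
For every distribution with a bounded response, the histogram regression estimate on cubes of side $h_n$ is consistent in mean square when $h_n\to0$ and $nh_n^p\to\infty$ \citep[Theorem 4.2]{gyorfi2002}. Applying this to each label gives
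\[
B(\widehat m)\le\sum_y\int\big|\widehat P(y\mid\bx)-P(y\mid\bx)\big|\,P(d\bx)\longrightarrow0
\]
in probability. Hence $\xi_n\to0$ and $\varepsilon_n\to0$ in probability. Apply Theorems \ref{thm:path} and \ref{thm:oracle} conditionally on $\widehat m$. The first claim is immediate. The second holds at every continuity point of the monotone function $\tau^0(\cdot)$, and so outside a countable set. \EOP

\noindent\textbf{Proof of Theorem \ref{thm:minimax}.}
Call $\{\bx:x_2=z\}$ the line $z$. Say that $\bd$ \textit{flips} $\bx$ if $d(\bx-\bd(\bx))=1$. On each line, the flipped sets of $\Hb$ are nested. No member of $\Hb$ flips points with $x_1>0$ on both $z_{i,+}$ and $z_{i,-}$. A shattered set therefore has at most one point on each pair of lines and one on $z_0$, which gives the dimension bound $V+1$.

\textit{Upper bound.} We have $(3M+9)e^{-t}=18e^{-6}<0.05$. By \eqref{eqn:vc}, $\Delta_n(6)\le C\varrho\theta_n$, so $\varepsilon_n\le C\gamma\omega_n^\alpha$. This is at most $\gamma/8$ when $\omega_n^\alpha\le1/K$. The argument for Corollary \ref{cor:rates}(a) bounds the excess budget by $(8\varepsilon_n/\gamma)^{1/\alpha}<K\omega_n$. This proves (i).

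\textit{Three families of laws.} The lower bounds use the methods of Assouad and Le Cam \citep[Chapter 2]{tsybakov2009}. Define the distribution function
\[
G(\tau)=\tfrac12+\tfrac12\,\mathrm{sign}(2\tau-1)\,|2\tau-1|^\alpha,\qquad0\le\tau\le1 .
\]
Convexity of $x^\alpha$ gives $G(\tau+\omega)-G(\tau)\ge\omega^\alpha$. Each law below puts a mass $\mu$ on the line $z_0$, where $X_1\sim G$ and $Y=0$. On the lines $z_{i,\pm}$, $X_1$ is uniform on $(0,1/4)$. All unassigned mass is placed at $\bX=(1,0)$, $Y=0$.
\begin{itemize}
\item[(A)] Let $\theta=\theta_n/8$ and $\bs\in\{+,-\}^V$. Each line $z_{i,\pm}$ has mass $\varrho/V$. The conditional probability of $Y=1$ is $(1-\theta)/2$ on $z_{i,s_i}$ and $(1+\theta)/2$ on $z_{i,-s_i}$. Put $g=\varrho\theta$ and $\mu=2(\lambda-\varrho-g)$.
\item[(B)] Let $\theta=1/(8\sqrt{n\varrho})$. The lines $z_{i,\pm}$ have no mass. The point $\bX=(1,0)$, $Y=1$ has mass $(1-\theta)\varrho$ under $P^{(0)}$ and mass $\varrho$ under $P^{(1)}$. For both laws, put $g=0$ and $\mu=2(1-\theta)(\lambda-\varrho)$.
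\item[(C)] Let $\theta=\theta_n'/8$ and $\bs\in\{+,-\}^V$. The lines $z_{i,s_i}$ and $z_{i,-s_i}$ have masses $\lambda(1+\theta)/(4V)$ and $\lambda(1-\theta)/(4V)$, with $Y=0$. The point $\bX=(1,0)$, $Y=1$ has mass $\varrho$. Put $g=\lambda(1+\theta)/4$ and $\mu=2(\lambda-\varrho-g)$.
\end{itemize}
In each case the assigned mass is at most $2\lambda\le1/2$, and
\[
\ell(\bd^0_\tau)=\ell_0+g\min\{4\tau,1\}+\mu G(\tau),\qquad0\le\tau\le1 .
\]
From $\theta\le1/8$ and $\varrho\le\lambda/4$, we obtain
\[
\tfrac78\varrho\le\ell_0\le\varrho,\qquad
\tfrac{15}{16}\lambda\le\mu\le2\lambda,\qquad
\tfrac{21}{16}\lambda\le\ell(\bd^0_1)\le2\lambda .
\]
Over an interval of length $\omega$, the value $R^2(d,\bd^0_\tau)$ thus increases by at least $\ell_0\mu\omega^\alpha/(2\lambda)^2\ge\gamma\omega^\alpha/8$. Also, $r^2_{\max}\ge1-16\gamma/21\ge r^2+\gamma/8$. All these laws therefore belong to $\mathcal P$. Each of them except $P^{(1)}$ has $\tau^0(r^2)=1/2$.

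Two facts will be used below. First, an arbitrary localizer with budget $\tau<1$ cannot flip $(1,0)$, and it flips at most a fraction $G(\tau)$ of the mass on $z_0$. Second, if two laws have squared Hellinger distance $H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$, their $n$-fold products are within $\sqrt{nH^2}$ in total variation. We treat abstention as returning $\bm0$, which is a failure.

\textit{Family (A).} The loss is larger by $\theta$ per unit mass when one flips on $z_{i,s_i}$, and when one does not flip on $z_{i,-s_i}$. For a localizer $\bd$, let $W_i$ be the fraction of the mass of the $i$th pair on which it does the opposite, and let $W=V^{-1}\sum_iW_i$. If $J(\bd)=\tau<1$, then
\begin{equation}
\label{eqn:deficit}
\ell(\bd)\le\lambda+\mu\big(G(\tau)-\tfrac12\big)-2\varrho\theta W .
\end{equation}
Changing $s_i$ replaces $W_i$ by $1-W_i$. The two laws have $H^2\le4\varrho\theta^2/V\le1/(16n)$, so their products are within $1/4$ in total variation. For any estimator, the average of $\E W$ over $\bs$ is consequently at least $3/8$. Since $W\le1$, some $\bs$ has $\Prob(W\ge1/8)\ge1/4$.

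On this event, the last term of \eqref{eqn:deficit} is at least $\varrho\theta_n/32$. As $\ell(\bd^0_{1/2})=\lambda$, this gives the regret bound in (ii). To reach $R^2\ge r^2$, a localizer needs risk at least $\lambda$. By \eqref{eqn:deficit} and $\mu\le2\lambda$, this forces
\begin{equation}
\label{eqn:lowerA}
J(\bd)-\tfrac12\ge\tfrac12(\gamma\theta_n/32)^{1/\alpha}\ge(\gamma\theta_n)^{1/\alpha}/64 .
\end{equation}
The same inequality holds trivially if $J(\bd)\ge1$.

\textit{Family (B).} Under $P^{(1)}$, a localizer with budget $\tau<1$ and $R^2\ge r^2$ must have $\mu G(\tau)\ge\lambda-\varrho$, and hence $G(\tau)\ge(1+\theta)/2$. Success under $P^{(1)}$ therefore requires $J\ge\frac12+\frac12\theta^{1/\alpha}$. Success under $P^{(0)}$ with tolerance $\frac12\theta^{1/\alpha}$ requires the opposite strict inequality. Bounding $H^2$ by the $\chi^2$ divergence gives
\[
H^2\le\theta^2\varrho+\frac{\theta^2\varrho^2}{1-\varrho-\mu}\le2\theta^2\varrho=\frac1{32n}.
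\]
The two success probabilities thus sum to at most $5/4$. Under one of the two laws, the procedure fails with tolerance $(n\varrho)^{-1/(2\alpha)}/16\le\frac12\theta^{1/\alpha}$ with probability at least $3/8$.

The larger of $(\gamma\theta_n)^{1/\alpha}$ and $(n\varrho)^{-1/(2\alpha)}$ is at least $\omega_n/2$. Together with \eqref{eqn:lowerA}, this proves (ii).

\textit{Family (C).} Let $\mathcal P'$ be this family. For $\bd_{\tau,\bs'}\in\Hb$, let $W$ be the fraction of coordinates in which $\bs'$ differs from $\bs$. Then \eqref{eqn:deficit} holds with $\lambda\theta W/2$ as its last term. Changing one sign gives $H^2\le\lambda\theta^2/V\le1/(64n)$. As in family (A), some $\bs$ has $\Prob(W\ge1/8)\ge1/4$. On this event the regret at budget $1/2$ is at least $\lambda\theta_n'/128$, and reaching the target forces
\[
\tau-\tfrac12\ge\tfrac12(\theta_n'/128)^{1/\alpha}\ge(\theta_n')^{1/\alpha}/256 .
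\]
Finally, under these laws the misclassified pairs take a single value. Lemma \ref{lem:pseudo}(b) gives $\Delta_n(6)\le C\sqrt{\varrho/n}$, so $\varepsilon_n\le C\gamma/\sqrt{n\varrho}$. The argument for (i) then gives the last claim of (iii). \EOP

\end{document}
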